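# Worst-Case Optimality of Coupling from the Past for Black-Box Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an ergodic Markov chain on $\{0,1\}^n$ is presented as a source of independent, order-preserving random maps. Coupling from the past produces an exact stationary sample from an expected $O(T_{\rm mix}\log n)$ of these maps. We show that in the worst case no procedure improves on this by more than a constant factor, even if it may inspect each map at every state and compute without limit. More generally, consider procedures required to have bias at most $\varepsilon\le 1/4$ on all such chains with mixing time at most $M$. For large $n$, the best achievable worst-case cost on the chains with mixing time at most $T\le M$ is of order $\min\{T\log n,\ M\log(1/\varepsilon)\}$. The examples hide a shift register inside a partial order; they are not heat bath chains, and the procedures may not assume reversibility. The same construction gives monotone chains for which every Markovian coupling needs order $T_{\rm mix}\log n$ steps. It also shows that coalescence times estimate the mixing time of a general monotone chain as accurately, up to a constant factor, as any procedure that draws at most $n^{1/15}$ maps.

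## 1. Introduction

A simulation that decides for itself when to stop has two things to do. It must forget its initial state, and it must gather evidence that it has done so. One would like to know how much more the second task costs than the first.

Propp and Wilson [11] showed that for monotone chains the extra cost is small. Suppose the chain is driven by independent random maps that preserve a partial order of height $l$ with a top and a bottom element. Then their method of *coupling from the past* returns an exact sample after an expected $O(T_{\rm mix}\log l)$ steps, without being told the mixing time $T_{\rm mix}$. This article asks whether the factor $\log l$ belongs to their method or to the problem.

It is easy to find an update rule that loses this factor: divide an integer by a constant, round down, and add a large uniform random number. But the same chain has another update rule that coalesces in a bounded expected number of steps, so the example does not settle the question. Moreover, coupling from the past makes very modest use of its data. It follows two trajectories and composes the maps in one order. A competitor might evaluate the maps everywhere, reuse them, average over their orderings, or fit a model to them. It might also accept some bias, or be told a bound on the mixing time.

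Our main result (Theorem 5) determines what these freedoms are worth. Let the state space be $\{0,1\}^n$ with the coordinatewise order and $n$ large, and charge a procedure only for the number of maps it draws. Require its bias to be at most $\varepsilon\le1/4$ on every ergodic monotone chain with $T_{\rm mix}\le M$. Then the best worst-case expected cost over the chains with $T_{\rm mix}\le T$, where $T\le M$, is within absolute constant factors of
$$\min\{\,T\ln n,\ \ M\ln(1/\varepsilon)\,\}.$$
The first term is the cost of coupling from the past, and the second is the cost of a run of fixed length. The values $\varepsilon=0$ and $M=\infty$ are allowed. Thus an exact sampler pays the logarithm even when it is told the mixing time, and a sampler that is not told pays it even when it is allowed a bias of $1/4$.

The idea is to give the chain a memory that cannot be seen in its transition probabilities. Each state carries a *label* of about $\log n$ digits. At every step the digits are shifted one place, and a uniformly random word is added to them, as in a one-time pad. The label is then exactly uniform after one step, although under the coupling it depends on the last $\log n$ or so maps. An observer who has seen only a few maps cannot rule out that the pads come from a long fixed list, in which case the memory is real. The main work is to make such a system monotone without slowing its mixing.

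Section 2 describes the model and isolates what is needed from the partial order. Section 3 supplies two suitable orders, one of them the Boolean cube. Section 4 proves the lower bound. It also shows that on general posets the leading constant in the Propp–Wilson estimate is asymptotically right when the one-step contraction is strong, and that the logarithm cannot be amortized over $n^{1/30}$ samples.

Section 5 turns to two other conclusions of [11]: that a monotone coupling is nearly the best coupling, and that coalescence times estimate the mixing time. Each holds up to a factor of order $\log l$, and we show that for general monotone chains neither factor can be reduced.

Sampling from an unknown chain by observing single transitions has been studied by Asmussen, Glynn and Thorisson [3], Aldous [1], Lovász and Winkler [10], and Propp and Wilson [12]. The obstruction there is that an unvisited state might be a trap. That obstruction is absent here, since every map is seen at every state. For particular monotone chains the logarithm is often unnecessary. Wilson [14] showed that the coupling and mixing times for lattice paths have the same order, and Collevecchio, Elçi, Garoni and Weigel [6] discuss the same possibility for the random-cluster model. Fill's algorithm [8] avoids the logarithm for reversible chains by using a stronger kind of access (see subsection 5.3). We know of no earlier matching lower bound that applies to all samplers for monotone chains.

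## 2. General Theory

### 2.1. Monotone systems and samplers

Let $S$ be a finite partially ordered set with least element $\hat0$ and greatest element $\hat1$. Its *height* $l$ is the largest number of strict inequalities in a chain, so $\{0,1\}^n$ has height $n$. A *monotone system* is a probability distribution $\mu$ on the order-preserving maps $f:S\to S$. It defines a Markov chain by $P(x,y)=\mathrm{Prob}[f(x)=y]$. We call $\mu$ *ergodic* if this chain is irreducible and aperiodic, and then write $\pi$ for its stationary distribution. Put
$$\overline d(t)=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|,$$
where the norm is total variation. This function is nonincreasing and submultiplicative [9], and $T_{\rm mix}$ is the least $t$ with $\overline d(t)\le1/e$.

Let $f_{-1},f_{-2},\dots$ be independent draws from an ergodic monotone system, and let $T_*$ be the least $t$ for which $f_{-1}\circ\cdots\circ f_{-t}$ is constant. By Theorems 2 and 5 of [11], the constant value has distribution $\pi$, and
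$$\overline d(t)\le \mathrm{Prob}[T_*>t]\le l\,\overline d(t). \tag{1}$$
Consequently, if $\overline d(T)\le\delta\le1/2$, then
$$\mathrm{Exp}[T_*]\le T\sum_{j\ge0}\min(1,l\delta^j)\le T\left(\frac{\ln l}{\ln(1/\delta)}+3\right). \tag{2}$$

A *sampler* is a randomized procedure that knows $S$ but not $\mu$. It draws independent maps from $\mu$ one at a time, sees each of them in full, and at some point stops and outputs a state. We write $N$ for the number of maps drawn. The sampler has *bias at most $\varepsilon$* on $\mu$ if it stops almost surely and the distribution of its output is within $\varepsilon$ of $\pi$. It is *$(M,\varepsilon)$-reliable* if it has bias at most $\varepsilon$ on every ergodic monotone system on $S$ with $T_{\rm mix}\le M$.

The sampler to beat is the backward simulation with a cutoff from subsection 2.1 of [11]. Put $C=M\lceil\ln(1/\varepsilon)\rceil$, which may be infinite. Draw $f_{-1},f_{-2},\dots$ until their composition is constant or $C$ maps have been drawn, and output the image of $\hat0$. The output has distribution $P^C(\hat0,\cdot)$, or $\pi$ if $C=\infty$. So this sampler is $(M,\varepsilon)$-reliable, and by (2) it satisfies
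$$\mathrm{Exp}[N]\le\min\{\,T_{\rm mix}(\ln l+3),\ M\lceil\ln(1/\varepsilon)\rceil\,\}. \tag{3}$$

We will use two ways of modifying a monotone system $\mu$.

*Perturbing.* For $0<\eta<1$, the system $\mu^\eta$ replaces each map, with probability $\eta$, by a constant map with a uniformly random value. This system is ergodic, and its $\overline d(t)$ is $(1-\eta)^t$ times that of $\mu$. The distributions of $k$ draws from $\mu$ and from $\mu^\eta$ differ by at most $k\eta$.

*Slowing.* For $0<\theta\le1$, the system $\mu_\theta$ replaces each map, with probability $1-\theta$, by the identity. This preserves ergodicity and $\pi$. From any sampler $\mathcal A$ we get a sampler $\mathcal A_\theta$ that runs $\mathcal A$ and answers each of its requests with a real draw with probability $\theta$, and with the identity otherwise. The output of $\mathcal A_\theta$ on $\mu$ is distributed as that of $\mathcal A$ on $\mu_\theta$, and its expected number of draws is $\theta$ times as large.

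### 2.2. Carrying a shift register

Fix integers $m\ge1$ and $b\ge2$, and an alphabet $A$ of size $q\ge2$ with a distinguished element $0$. A *label* is a word $z\in W=A^m$. Put
$$L=b^{m+1},\qquad r_j=L/b^j\quad(1\le j\le m).$$
Define a metric on $W$ by letting $\rho(z,z')=r_j$ when $j$ is the first position at which $z$ and $z'$ differ.

Call $g:W\to W$ a *delay map* if the $j$th digit of $g(z)$ depends only on $z_1,\dots,z_{j-1}$; in particular the first digit is constant. Such a map satisfies
$$\rho(g(z),g(z'))\le\rho(z,z')/b.$$

Let $D<L/2$ be a positive integer. We call $S$ a *carrier with spread $D$* if there are functions
$$\iota:\{0,\dots,L-1\}\times W\to S,\qquad Z:S\to W,\qquad H:S\to[0,bD]$$
with the following properties:

(a) $Z(\iota(h,z))=z$;

(b) if $h'-h\ge\rho(z,z')$, then $\iota(h,z)\le\iota(h',z')$;

(c) if $x\le y$, then $H(y)-H(x)\ge\rho(Z(x),Z(y))$.

One should think of $\iota$ as writing a label at level $h$, and of $Z$ as reading it. Property (c) says that changes of label along a chain in $S$ must be paid for out of a bounded budget.

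Given a delay map $g$ and an integer $\xi\in\{0,\dots,L-D-1\}$, define
$$f_{g,\xi}(x)=\iota\bigl(\lfloor H(x)/b\rfloor+\xi,\ g(Z(x))\bigr).$$
The *lift* of a random delay map $g$ is the distribution of $f_{g,\xi}$, with $\xi$ uniform and independent of $g$. By (a) we have $Z\circ f_{g,\xi}=g\circ Z$, so the labels form a Markov chain of their own. Write $\overline d_W$ for the function $\overline d$ of this label chain.

**Lemma 1** *The lift of any random delay map is a monotone system, and for $t\ge1$ it satisfies*
$$\overline d_W(t)\le\overline d(t)\le\overline d_W(t)+\delta_0,\qquad\text{where }\delta_0=\frac{D}{L-D}.$$

**Proof:** Let $x\le y$, and put $s=\rho(g(Z(x)),g(Z(y)))$. By (c), $H(y)/b-H(x)/b\ge s$. Since $s$ is an integer, the inequality survives rounding both terms down. Now (b) gives $f_{g,\xi}(x)\le f_{g,\xi}(y)$.

The lower bound on $\overline d(t)$ holds because the label is a function of the state and every label occurs. For the upper bound, write the state at time $t$ as $\iota(h_t,z_t)$, as in the definition of $f_{g,\xi}$. Condition on the state at time $t-1$ and on the last delay map, which together determine $z_t$. Since $0\le\lfloor H/b\rfloor\le D$, each of the $L-2D$ values $h_t\in\{D,\dots,L-D-1\}$ has conditional probability $1/(L-D)$. Hence the distributions of $(h_t,z_t)$ from any two initial states have common mass at least $(1-\delta_0)(1-\overline d_W(t))$. $\square$

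## 3. Cones and Spin Configurations

### 3.1. The cone

The most economical carrier takes (b) as the definition of the order. This is the order on formal balls of a metric space that is used in domain theory [7].

**Lemma 2** *For $b\ge5$ and any $m$ and $A$, there is a carrier of height $L+1$ with $\delta_0\le1/(b-3)$ and $Z(\hat0)=Z(\hat1)=(0,\dots,0)$.*

**Proof:** Order $\{0,\dots,L-1\}\times W$ by putting $(h,z)\le(h',z')$ when $h'-h\ge\rho(z,z')$. Transitivity is the triangle inequality. Adjoin $\hat0$ and $\hat1$, both with label zero; the height is then $L+1$. Let $\iota$ be the inclusion and let $Z(h,z)=z$. Put
$$H(\hat0)=0,\qquad H(h,z)=h+r_1,\qquad H(\hat1)=L+2r_1.$$
Since $\rho\le r_1$, properties (a)–(c) hold with $D=L(b+2)/b^2$. Finally, $\delta_0=(b+2)/(b^2-b-2)\le1/(b-3)$. $\square$

The height of the cone does not depend on the size of the alphabet.

### 3.2. Spin configurations

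The applications in [11] take place mostly on spin configurations and distributive lattices, and one might hope that these orders are too well behaved to hide a register. Writing a label into a spin configuration is easy. The difficulty is that $Z$ must be defined on *all* configurations, and must satisfy (c) along every chain.

If each digit is read separately, the $j$th digit can change about $L/r_j$ times along a single chain. The budget would then be of order $mL$, which forces $b$ to grow with $m$ and loses a factor of $\log\log n$ in the final bounds. We avoid this by arranging that, near any configuration, only one digit is liable to change.

**Lemma 3** *Let $b=400$. If $n\ge2Lmq$, then $\{0,1\}^n$ is a carrier with $\delta_0=1/4$.*

**Proof:** Set aside a block of $2L$ spins for each pair $(j,a)\in\{1,\dots,m\}\times A$, and let $c(j,a)$ be the number of ones in that block. The configuration $\iota(h,z)$ has ones in an initial segment of each block and zeros everywhere else, with
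$$c(j,a)=\begin{cases}L+h&\text{if }a=z_j,\\ L+h-r_j&\text{otherwise.}\end{cases}$$
If $h'-h\ge\rho(z,z')$, then $h'\ge h$, and $h'-h\ge r_j$ for every $j$ with $z_j\ne z'_j$. This gives (b).

*Reading a label.* In an arbitrary configuration, let $t_j$ and $s_j$ be the largest and second largest of the numbers $c(j,a)$, $a\in A$, counted with multiplicity. Put
$$U=\max_j\max(t_j,\ s_j+r_j),\qquad V=\min_j t_j,\qquad e_j=\lfloor 2U/r_j\rfloor-\lfloor2V/r_j\rfloor .$$
Call digit $j$ *legible* if $e_j\le1$. In that case $U-V<r_j$, so
$$s_j\le U-r_j<V\le t_j,$$
and $c(j,\cdot)$ has a unique maximizer. Let the $j$th digit of $Z$ be this maximizer if the digit is legible, and $0$ otherwise. At $\iota(h,z)$ we have $U=V=L+h$, which gives (a).

*When a digit changes.* Raise one spin from $0$ to $1$. Each of $U$ and $V$ increases by $0$ or $1$, so $e_j$ changes by at most $1$. A unique maximizer of $c(j,\cdot)$ before the move is still a maximizer after it. Therefore digit $j$ can change only if its legibility changes, that is, only if $e_j$ passes between $1$ and $2$. The point $(U,V)$ then enters or leaves one of the squares
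$$\Gamma_{j,i}=\{(U,V):\ \lfloor2U/r_j\rfloor=i+2,\ \ \lfloor2V/r_j\rfloor=i\},\qquad i\ge0 .$$

Consider a sequence of configurations obtained by raising one spin at a time. Define its *cost* to be the sum of the $\rho$-distances between successive labels. Since $U$ and $V$ never decrease, each square is entered at most once and left at most once. So the cost is at most $2\sum r_j$, where the sum is over the squares $\Gamma_{j,i}$ that are visited.

*Bounding the cost.* As in a Whitney decomposition [13], the size of each square is comparable to its distance from the diagonal. Indeed, on $\Gamma_{j,i}$ we have
$$r_j/2<U-V<3r_j/2,\qquad (i+1)r_j\le U+V<(i+2)r_j .$$
Turn the sequence of points $(U,V)$ into a lattice path with unit steps up or to the right, by deleting repetitions and splitting diagonal steps, and continue the path arbitrarily past its end. For each visited square $\Gamma_{j,i}$, mark $r_j/4$ consecutive points of the path, starting from one in the square. These marked points satisfy
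$$r_j/4<U-V<7r_j/4,\qquad (i+1)r_j\le U+V<(i+3)r_j .$$
Since $b>7$, the first condition determines $j$. The second then leaves at most two values of $i$, so no point is marked more than twice.

Distinct points of the path have distinct values of $U+V$. At marked points, $0\le U+V\le4L+5r_1/4<5L$. Hence $\sum r_j/4\le10L$, and the cost is at most $80L$.

*The budget.* Let $H(x)$ be the greatest cost of such a sequence from $\hat0$ to $x$. If $x\le y$, extend an optimal sequence for $x$ up to $y$; the triangle inequality gives (c). Since $H\le80L$, we may take $D=L/5$, and then $\delta_0=1/4$. $\square$

Whenever we work on $\{0,1\}^n$, we use this carrier with the following parameters. Let $m$ be the largest integer with $2m\cdot400^{m+1}16^m\le n$, and put
$$q=16^m,\qquad K=8^m,\qquad \eta=8^{-m}. \tag{4}$$
(The number $K$ is used below.) Since $\ln6400<9$, we have $m\ge(\ln n)/9$ for large $n$.

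## 4. Running Time

### 4.1. The padded system and its decoys

Take $A=\mathbb Z/q\mathbb Z$, and let $\sigma(z)=(0,z_1,\dots,z_{m-1})$. Each *pad* $a\in W$ gives a delay map $g_a(z)=a+\sigma z$. The *padded system* $\lambda$ is the lift of $g_a$ with $a$ uniform. Its label is uniform after one step from any state, so by Lemma 1 it has $\overline d(1)\le\delta_0$.

The next lemma limits what a sampler can do on $\lambda$ if it must also work on other systems. The value $\alpha=1$ corresponds to a sampler that is promised nothing.

**Lemma 4** *Let $0<\alpha\le1$. Suppose that a sampler on a carrier has bias at most $\varepsilon$ on every ergodic monotone system with $\overline d(1)\le\alpha$. Then for integers $0\le k<m$ and $2\le K\le q$, its run on $\lambda$ satisfies*
$$\mathrm{Prob}[N\le k]\le\alpha^{-k}\left(\varepsilon+\frac{2m^2}{K}\right)+2m^{k+1}\left(\frac Kq\right)^{m-k}.$$

**Proof:** Given a list of pads $a^1,\dots,a^K$ and a label $y$, define a *decoy* system $\nu$ as follows. With probability $\alpha$, pick an index $i\in\{1,\dots,K\}$ uniformly and use the lift of $g_{a^i}$. Otherwise use the constant map with value $\iota(0,y)$. For every $\zeta\in(0,1)$, the perturbed system $\nu^\zeta$ is ergodic and monotone with $\overline d(1)\le\alpha$, so the hypothesis applies to it.

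Let $B$ be the set of all labels
$$a^{i_1}+\sigma a^{i_2}+\cdots+\sigma^{s-1}a^{i_s}+\sigma^sy, \tag{5}$$
where $0\le s\le m$ and the indices $i_1,\dots,i_s$ are distinct. We will show that a stationary label almost always lies in $B$, while a sampler that stops early can hardly ever find an element of $B$.

Look at the last $m$ steps of the stationary chain of $\nu^\zeta$. Except with probability $m\zeta+m^2/K$, none of them comes from the perturbation and no index is used twice. In that case the final label has the form (5). Here $s$ is the number of steps since the last use of the constant map, or $s=m$ if it was not used; in the latter case the earlier label drops out because $\sigma^m=0$. So the sampler's output $X$ has $Z(X)\notin B$ with probability at most $\varepsilon+m\zeta+m^2/K$. Restricting to runs with at most $k$ draws and letting $\zeta\to0$, we find that on every decoy
$$\mathrm{Prob}[N\le k,\ Z(X)\notin B]\le\varepsilon+m^2/K. \tag{6}$$

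Now choose $a^1,\dots,a^K,y$ independently and uniformly, and generate the first $k$ draws in advance. Let $E$ be the event that all $k$ draws use the list and have distinct indices. Then $\mathrm{Prob}[E]\ge\alpha^k-m^2/K$. Condition on $E$ and on these indices, which we call *seen*. The $k$ maps are now independent draws from $\lambda$. The unseen pads and $y$ are independent and uniform, and they are independent of everything the sampler does before asking for a $(k+1)$st map.

For an expression (5), let $p$ be the position of its first unseen index, or let $p=s+1$ if there is none. The indices are distinct, so $p\le k+1\le m$. The expression contains a term $\sigma^{p-1}w$, where $w$ is an unseen pad or $y$, and $w$ occurs in no other term. This term is uniform over $q^{m-p+1}$ values. Hence the probability that $N\le k$ and the expression equals $Z(X)$ is at most $q^{-(m-p+1)}$.

At most $k^{p-1}\cdot2K^{m-p+1}$ expressions have a given value of $p$ (with $0^0=1$). Therefore
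$$\mathrm{Prob}[N\le k,\ Z(X)\in B\mid E]\le\sum_{p=1}^{k+1}2k^{p-1}(K/q)^{m-p+1}\le\beta,$$
where $\beta=2m^{k+1}(K/q)^{m-k}$.

Let $u$ be the probability that $N\le k$ on $\lambda$. Averaging (6) over the decoys gives $\mathrm{Prob}[E]\,(u-\beta)\le\varepsilon+m^2/K$. If $u>\beta$, it follows that $\alpha^k(u-\beta)\le\varepsilon+2m^2/K$. This is the assertion. $\square$

### 4.2. The optimal number of maps

We can now match (3). In the following statement, $M\ln(1/\varepsilon)$ is infinite when $M=\infty$ or $\varepsilon=0$.

**Theorem 5** *There is an $n_0$ with the following property. For every $n\ge n_0$ and every integer $T\ge1$, there is an ergodic monotone system on $\{0,1\}^n$ with $T_{\rm mix}\le T$ on which, for all $M\in\{T,T+1,\dots,\infty\}$ and $0\le\varepsilon\le1/4$, every $(M,\varepsilon)$-reliable sampler has*
$$\mathrm{Exp}[N]\ge\tfrac1{144}\min\{T\ln n,\ M\ln(1/\varepsilon)\}.$$
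*Backward simulation with a cutoff is $(M,\varepsilon)$-reliable, and has $\mathrm{Exp}[N]\le2\min\{T\ln n,\ M\ln(1/\varepsilon)\}$ on every ergodic monotone system on $\{0,1\}^n$ with $T_{\rm mix}\le T$.*

**Proof:** The last sentence follows from (3). For the lower bound, use the parameters (4), and put $\theta=\min(1,2/T)$ and $\alpha=e^{-T/M}$.

We first check that if an ergodic system $\mu$ has $\overline d(1)\le\alpha$, then $\mu_\theta$ has $T_{\rm mix}\le M$. We may assume that $M$ is finite. If $\theta=1$, then $\overline d(M)\le\alpha^M\le1/e$. Otherwise, since $1-\alpha\ge T/(2M)$, the slowed system has
$$\overline d(1)\le1-\theta(1-\alpha)\le1-1/M,$$
which suffices.

Our system is $(\lambda^\eta)_\theta$. Since $\lambda^\eta$ has $\overline d(1)\le1/4<1/e$, the case $M=T$ of the preceding paragraph shows that its mixing time is at most $T$.

Let $\mathcal A$ be $(M,\varepsilon)$-reliable. The same paragraph shows that $\mathcal A_\theta$ satisfies the hypothesis of Lemma 4. Take
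$$k=\left\lfloor\tfrac12\min\{m,\ (M/T)\ln(1/\varepsilon)\}\right\rfloor .$$
Then $\alpha^{-k}\varepsilon\le\sqrt\varepsilon\le1/2$ and $\alpha^{-k}\le e^m$. So the run of $\mathcal A_\theta$ on $\lambda^\eta$ satisfies
$$\mathrm{Prob}[N\le k]\le\frac12+2m^2(e/8)^m+2m^m2^{-m^2/2}+m\eta .$$
This is at most $3/4$ once $m$ exceeds an absolute constant. Thus $\mathcal A_\theta$ draws at least $(k+1)/4$ maps on average. On $(\lambda^\eta)_\theta$, the sampler $\mathcal A$ therefore has
$$\mathrm{Exp}[N]\ge\frac{k+1}{4\theta}\ge\frac1{16}\min\{Tm,\ M\ln(1/\varepsilon)\}.$$
It remains to recall that $m\ge(\ln n)/9$. $\square$

The hard system does not depend on the sampler. A designer who knows exactly which system will be used in the test still cannot do well on it without becoming unreliable elsewhere.

On the cone we can also find the leading constant. By (2), coupling from the past needs on average at most $\ln l/\ln(1/\delta)+3$ maps when $\overline d(1)\le\delta\le1/2$.

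**Theorem 6** *Let $0<\delta\le1/2$ and $\gamma>0$, and let $l>(4+1/\delta)^2$ be an integer. There is a poset of height at most $l$, with an ergodic monotone system satisfying $\overline d(1)\le\delta$, on which the inequality*
$$N\ge\frac{\ln l}{\ln(4+1/\delta)}-3$$
*holds*

*(i) with probability at least $1-\gamma$, for every sampler that is exact on all ergodic monotone systems on this poset with $\overline d(1)\le\delta$;*

*(ii) with probability at least $1-\varepsilon-\gamma$, for every $(\infty,\varepsilon)$-reliable sampler.*

**Proof:** Use the cone with $b=\lceil1/\delta\rceil+3$ and $m=\lfloor\log_b(l-1)\rfloor-1$. Its height is at most $l$, it has $\delta_0\le\delta$, and $m\ge\max(1,\log_bl-3)$. Apply Lemma 4 with $k=m-1$, taking $\alpha=\delta$ and $\varepsilon=0$ for (i), and $\alpha=1$ for (ii). In both cases the run on $\lambda^\eta$ has
$$\mathrm{Prob}[N<m]\le\varepsilon+2m^2\delta^{-m}/K+2m^mK/q+m\eta .$$
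Choose $K$ large, then $q$ large, and $\eta$ small. None of these choices affects the height. $\square$

The ratio of $\ln(4+1/\delta)$ to $\ln(1/\delta)$ tends to $1$ as $\delta\to0$. So in this limit no sampler improves even the leading constant of (2).

### 4.3. Many samples

One might hope to pay the logarithm once, learn that the chain is fast, and then take further samples cheaply. This fails even for polynomially many samples.

**Theorem 7** *Let $n$ be large and $1\le R\le n^{1/30}$. Suppose that, on every ergodic monotone system on $\{0,1\}^n$, a procedure outputs $R$ states whose joint distribution is within $1/4$ of that of $R$ independent samples from $\pi$. Then on the system of Theorem 5 it has $\mathrm{Exp}[N]\ge RT(\ln n)/72$.*

**Proof:** Note that $R\le2^{m/2}$, and put $k=\lfloor Rm/2\rfloor$. By slowing, as in the proof of Theorem 5, it is enough to show that every such procedure has $\mathrm{Prob}[N\le k]\le1/2$ on $\lambda^\eta$.

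Use the decoys of Lemma 4 with $\alpha=1$. Let $B'$ be the set of $R$-tuples of labels given by expressions (5) with $s=m$ in which all $Rm$ indices are distinct. The argument for (6), applied to $R$ independent stationary chains, shows that the procedure stops within $k$ draws with its labels outside $B'$ with probability at most $1/4+(Rm)^2/K$.

Choose the list at random. Except with probability $k^2/K$, the first $k$ indices are distinct; condition on this and on the indices. In any tuple of expressions defining an element of $B'$, one expression contains at most $m/2$ seen indices. Its first unseen position $p$ satisfies $p-1\le m/2$. Counting as before, the probability of stopping within $k$ draws with labels in $B'$ is at most
$$R\sum_{0\le p-1\le m/2}k^{p-1}(K/q)^{m-p+1}\le Rm\,(k2^{-m})^{m/2}.$$
This quantity tends to zero as $n\to\infty$, and so do $(Rm)^2/K$, $k^2/K$ and $k\eta$. Hence $\mathrm{Prob}[N\le k]\le1/4+o(1)$ on $\lambda^\eta$. $\square$

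## 5. Applications to Coupling and Estimation

### 5.1. Other update rules

Suppose now that the transition probabilities are known, and that we may couple the chain in any way we like, monotone or not. A coupling $(X_t,Y_t)$ is *Markovian* if, given the joint past, $X_{t+1}$ and $Y_{t+1}$ have distributions $P(X_t,\cdot)$ and $P(Y_t,\cdot)$. Every representation of the steps of the chain by independent random maps gives such a coupling.

Anil Kumar and Ramesh [2] showed that for general chains all Markovian couplings can be exponentially slower than mixing. For monotone systems, (2) limits the gap to a factor of order $\log l$. The padded system does not exhibit a gap, since its transition probabilities overlap in one step. We therefore replace the pads by the incidence relation of a finite plane.

**Theorem 8** *For large $n$ and every integer $T\ge2$, there is an ergodic monotone system on $\{0,1\}^n$ with $T_{\rm mix}\le T$, and a pair of states, such that every Markovian coupling started from this pair takes more than $T(\ln n)/144$ steps to meet, with probability $1-o(1)$. The error term tends to zero as $n\to\infty$, uniformly in $T$ and in the coupling.*

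**Proof:** Use the parameters (4). Let $\mathbb F$ be the field with $Q=4^m$ elements, and let $A=\mathbb F^2$. Associate with the digit $(u,v)$ the line $\{(s,us+v):s\in\mathbb F\}\subset A$. The lines of two distinct digits have at most one point in common.

Define a random delay map $g$ as follows. The first digit of $g(z)$ is uniform. If $z_j=(u,v)$ with $j<m$, then digit $j+1$ of $g(z)$ is $(s_j,us_j+v)$, with $s_j$ uniform in $\mathbb F$. All these choices are independent. Let $\mu$ be the lift of $g$. Our system is $(\mu^\eta)_\theta$ with $\theta=\min(1,8/T)$.

*The chain mixes quickly.* After two applications of $g$ to a fixed label, the digits are independent, because they depend on disjoint sets of random choices. The first two are uniform. Each of the others has the form
$$(s',\ s(s'+u)+v)$$
with $s$ and $s'$ independent and uniform. Its second coordinate is uniform given $s'$ unless $s'=-u$, so it is within $1/Q$ of uniform. By Lemma 1, $\mu$ has $\overline d(2)\le1/4+2m/Q$, and so does $\mu^\eta$.

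This settles the case $T\le8$. For $T>8$, the probability that $T$ slowed steps include fewer than two real ones is at most $9(1-8/T)^{T-1}\le9e^{-7}$. So $\overline d(T)\le1/4+2m/Q+9e^{-7}<1/e$ for large $n$.

*Every coupling is slow.* Start from two states whose labels differ in the first digit, and let $J_t$ be the first position at which the labels differ at time $t$. Suppose the current states are $x$ and $y$, with $J_t=j<m$.

Call the next state $x'$ of the first copy *regular* if either $x'=x$, or both of the following hold:

- digit $j+1$ of $Z(x')$ lies on the line of $Z(x)_j$ but not on the line of $Z(y)_j$;
- the first digit of $Z(x')$ differs from the first digit of $Z(y)$.

Define regularity for the second copy symmetrically. Given the past, each copy is irregular with probability at most $\theta(\eta+2/Q)$, whatever the coupling.

Suppose both copies are regular. If neither state changes, then $J_{t+1}=j$. If exactly one changes, then $J_{t+1}=1$. If both change, their labels differ at position $j+1$, so $J_{t+1}\le j+1$. Thus $J$ increases by at most one, and only when the first copy changes state.

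It follows that the copies can meet within $t_0=\lfloor m/(2\theta)\rfloor$ steps only if some step is irregular or the first copy changes state at least $m-1$ times. The first event has probability at most $m(\eta+2/Q)$. The number of changes is dominated by a binomial variable of mean at most $m/2$, so the second event has probability $O(1/m)$ by Chebyshev's inequality. Finally, $t_0+1>mT/16\ge T(\ln n)/144$. $\square$

In particular, no choice of one-step update rule for this chain speeds up coupling from the past by more than a constant factor.

### 5.2. Estimating the mixing time

By (1), the largest of a few independent coalescence times is likely to lie between $T_{\rm mix}$ and a constant times $T_{\rm mix}\ln l$. Propp and Wilson propose using such runs to assess the mixing time. The next theorem shows that far more data will not narrow this range in the worst case. The argument is the birthday argument familiar from distribution testing (see [4]).

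**Theorem 9** *Let $n$ be large. No procedure that draws at most $n^{1/15}$ maps from an ergodic monotone system on $\{0,1\}^n$ can distinguish the systems with $T_{\rm mix}=1$ from those with $T_{\rm mix}\ge(\ln n)/27$, with success probability at least $2/3$ on each.*

**Proof:** Use the parameters (4). The system $\lambda^\eta$ has $T_{\rm mix}=1$.

Let $\nu$ be any decoy with $\alpha=1$, and let $t=\lfloor m/3\rfloor$. After $t$ steps from label $z$, the label lies in $\sigma^tz+G$, where $G$ is a set of at most $K^t$ labels that does not depend on $z$. The range of $\sigma^t$ has $q^{m-t}>K^{2t}$ elements, so there is a $z$ with $\sigma^tz\notin G-G$. The label chains started from $z$ and from zero then have disjoint supports at time $t$. Hence $\nu^\eta$ has $\overline d(t)=(1-\eta)^t>1/e$, and its mixing time exceeds $m/3\ge(\ln n)/27$.

Choose the list of pads at random, and generate an index in advance for each draw. There are at most $n^{1/15}\le2^m$ draws, so the indices are distinct except with probability $4^m/K=2^{-m}$. Given that they are distinct, the draws from $\nu^\eta$ are distributed exactly as draws from $\lambda^\eta$. So the probability of either answer differs by at most $2^{-m}$ between the two cases. $\square$

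Reading the program that generates the maps does not help either, unless ${\rm P}={\rm NP}$. Say that a system is *given by a circuit* if the circuit computes $f(x)$ from a binary encoding of $x$ and a uniformly random integer in a stated range. Bhatnagar, Bogdanov and Mossel [5] proved hardness of estimating mixing times for general chains given in this way. We borrow their device of making a satisfying assignment a slow starting point.

**Theorem 10** *For ergodic monotone systems given by circuits, on posets whose height $l$ is given in binary, it is NP-hard to distinguish the case $(\ln l)/3\le T_{\rm mix}\le\ln l$ from the case $T_{\rm mix}=1$.*

**Proof:** Take a Boolean formula in $m\ge3$ variables. We may assume that the all-zero assignment does not satisfy it. Let $A=\{0,1\}^m$. Put $\chi(a)=a$ if $a$ satisfies the formula, and $\chi(a)=0$ otherwise. Lift the deterministic delay map
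$$g(z)=(0,\chi(z_1),\dots,\chi(z_{m-1}))$$
to the cone with $b=8$, and perturb it with $\eta=1/(10m)$. States have $O(m^2)$ bits, and the circuit can be built in polynomial time. We have $l=8^{m+1}+1$ and $\delta_0\le1/5$.

If the formula is unsatisfiable, then $g$ is constant and $T_{\rm mix}=1$ by Lemma 1. If $a$ satisfies it, then the labels $(a,0,\dots,0)$ and $(0,\dots,0)$ remain distinct for $m-1$ steps, so $\overline d(m-1)=(1-\eta)^{m-1}>1/e$. Since $g^m$ is constant, $T_{\rm mix}=m$, and this lies between $(\ln l)/3$ and $\ln l$. $\square$

The satisfiable case also shows that the top and bottom states need not be the slowest to mix. The stationary label is zero except with probability $m\eta=1/10$, and the one-step distributions from any two states with label zero differ by at most $\delta_0$. So from $\hat0$ or $\hat1$ the chain is within $3/10$ of $\pi$ after one step, although its mixing time is of order $\ln l$.

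### 5.3. Limits of the method

These are worst-case results for the class of monotone systems treated in section 5 of [11]. Our maps change many spins at once, and we claim nothing about the heat bath for any particular model.

Some restriction of this kind is unavoidable. Suppose that the chain is reversible, and that one can draw a map *conditioned* on a prescribed transition $f(x)=y$. Then a trial of length $t$ in Fill's algorithm [8] yields an exact sample with probability $P^t(\hat1,\hat0)/\pi(\hat0)$. For reversible chains this ratio is at least $(1-1/e)^2$ at $t=2T_{\rm mix}$ (see [9]), so the logarithm disappears.

We do not know whether Theorem 5 remains true for samplers that are promised reversibility but receive only unconditioned maps. Nor do we know whether the chain in Theorem 8 can be taken to be the heat bath for an attractive spin system.
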